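# Optimal regret in online classification with kernels requires nearly linear memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An online kernel classifier that keeps a random sample of $B$ out of $T$ examples can attain regret of order $T/\sqrt B$. We show that no use of memory does substantially better. Against competitors of norm $O(\log T)$, every learner with $M$ bits of memory makes $\Omega(T/\sqrt{M+\log T})$ more mistakes than the best competitor, even on i.i.d. data in dimension $O(\log T)$. For competitors of fixed norm $U$, regret $\tilde O(\sqrt T)$ requires $T^{1-O(\ln U/\sqrt U)}$ bits, and a random discarding algorithm attains it with $T^{1-\Omega(1/U)}$ stored examples. The main tool is a memory lower bound for learning from noisy labels that is quadratic in the inverse bias of the labels.

**Keywords:** Online classification; Kernel methods; Budget; Memory lower bounds

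## 1. Introduction

In online classification, a learner receives an input $\mathbf x_t$, predicts $\hat y_t\in\{\pm1\}$, and is then told the label $y_t$. Given a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, the natural competitors are the large-margin classifiers $\mathcal F=\{f\in\mathcal H:\|f\|\le U\}$. The regret compares the learner's mistakes with the competitor's margin errors:

$$R_T(f)=\mathbf E\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]-\sum_{t=1}^T\mathbb 1[y_tf(\mathbf x_t)<1].\tag{1}$$

A learner that stores the whole history can guarantee $R_T(f)=\tilde O(U\sqrt T)$ (Ben-David, Pál, & Shalev-Shwartz, 2009). Throughout, $\tilde O$ hides powers of $\log T$.

Budget algorithms avoid storing the history (Cesa-Bianchi & Gentile, 2006; Dekel, Shalev-Shwartz, & Singer, 2008). He and Kwok (2014) called for budget algorithms with sublinear regret, and designed two for convex losses by keeping the stored model unbiased. Their *random updating* keeps a random sample. It has regret $O(T^{(1+\gamma)/2})$ with budget $B=O(T^{1-\gamma})$, which is the trade-off $T/\sqrt B$. For their *random discarding*, they state that regret and budget can both be $O(\sqrt T)$. Their experiments, like most in this area, count mistakes. For mistakes, can any way of choosing what to remember do much better than a random sample?

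There are reasons to expect so. The usual obstacle for a budget algorithm is that the competitor cannot be represented. Under (1), however, every competitor can be replaced by one with $O(U^2)$ support vectors. Moreover, the best memory lower bound we know of for noisy labels is linear in the inverse bias of the labels (Garg, Kothari, Liu, & Raz, 2021). It is therefore consistent with regret and memory both being $\tilde O(\sqrt T)$.

In this paper, we show that the answer is no, and bound the small improvement that is possible.

- **Lower bound.** Every learner with $M=\Omega(\log T)$ bits has regret $\Omega(T/\sqrt M)$ once $U$ is a sufficiently large multiple of $\log T$. For a fixed $U$, the bound loses only a factor $T^{O(\ln U/\sqrt U)}$. It holds for the linear and Gaussian kernels, with no restriction on what is stored or on running time.
- **Upper bound.** A correlated form of random discarding improves $T/\sqrt B$ to $T/B^{1/2+\Omega(1/U)}$. It attains regret $\tilde O(\sqrt T)$ with sublinear memory.

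Thus, for a large fixed $U$ and inputs of polylogarithmic length, the memory needed for regret $\tilde O(\sqrt T)$ is $T^{1-1/U^{\Theta(1)}}$. For classes whose VC and dual VC dimensions are at most $d$, the same arguments give $T^{1-\Theta(1/d)}$.

Section 2 fixes the model and recalls the random updating baseline. Section 3 develops the discarding algorithm. Section 4 proves the lower bounds, which are our main results, and does not depend on Section 3. Earlier work is reviewed in Section 5, and Section 6 lists what remains open.

## 2. Basic algorithm for online classification with kernels

Inputs come from a known set $\mathcal X$ with $|\mathcal X|\le2^D$, so an example $z=(\mathbf x,y)$ occupies $D+1$ bits. The kernel $\kappa$ has feature map $\phi$ with $\|\phi(\mathbf x)\|\le1$. We assume $U,D\ge1$ and $T\ge2$. The sequence of examples is fixed in advance.

An *$M$-bit learner* carries a state $v_t\in\{0,1\}^M$ from one round to the next. Its prediction is an arbitrary function of $(t,v_t,\mathbf x_t)$, and $v_{t+1}$ is an arbitrary function of $(t,v_t,z_t)$. Both may also depend on a random string, which is not counted as memory. Any budget algorithm with $B$ support vectors and coefficients of $O(\log T)$ bits is an $O(B(D+\log T))$-bit learner.

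We first replace $\mathcal F$ by a finite set of experts. An expert $h:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+h(\mathbf x))/2$, so its loss is $\ell(h,z)=(1-yh(\mathbf x))/2$. Fix any $\psi:[-1,1]\to[-1,1]$ with

$$\psi(u)=\operatorname{sign}(u)\quad\text{for }|u|\ge1/(3U).\tag{2}$$

**Lemma 1.** *There is a set $\mathcal E$ of experts of the form $\psi(\langle\theta,\phi(\cdot)\rangle)$, with $\|\theta\|\le1$ and $\ln|\mathcal E|\le H\equiv3U^2(D+2)$, that has the following property. For every $f\in\mathcal F$, some $h_f\in\mathcal E$ satisfies $\ell(h_f,z)\le\mathbb 1[yf(\mathbf x)<1]$ for all $z$.*

**Proof.** This is the perceptron argument. Start from $g=0$. While some $(\mathbf x,y)$ has $yf(\mathbf x)\ge1$ and $yg(\mathbf x)<1$, add $y\phi(\mathbf x)$ to $g$. After $j$ steps, $\langle g,f\rangle\ge j$ and $\|g\|^2\le3j$. Hence the process stops with $j\le3U^2$ and $\|g\|\le3U$. Take $\theta=g/(3U)$. At most $(2|\mathcal X|+1)^{3U^2}$ vectors arise in this way. □

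Both of our algorithms store weighted examples. Let $\hat L(h)$ be the weighted loss of $h$ on the stored examples. The learner predicts by following an expert drawn with probability

$$\pi(h)\propto\exp(-\eta\hat L(h)).\tag{3}$$

This distribution is recomputed in each round, so only the examples are stored.

**Algorithm 1** Exponential weights with random updating (EWRU).

1. **Input:** stepsize $\eta$; probability $p$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;predict using (3), and receive $y_t$;
4. &emsp;with probability $p$, store $z_t$ with weight $1/p$.
5. **end for**

Let $\Psi=\ln\sum_h\exp(-\eta\hat L(h))$, and let $\ell_t=\sum_h\pi(h)\ell(h,z_t)$ be the conditional probability of a mistake. By Hoeffding's lemma, storing $z_t$ with weight $W$ changes $\Psi$ by at most

$$-\eta W\ell_t+\eta^2W^2/8.\tag{4}$$

Initially $\Psi\le H$. Since $\hat L$ is unbiased, at the end $\mathbf E\Psi\ge-\eta\sum_t\ell(h_f,z_t)$. This gives the label-efficient bound of Cesa-Bianchi, Lugosi, and Stoltz (2005).

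**Theorem 1.** *With $\eta=\sqrt{8pH/T}$, EWRU stores $B=pT$ examples in expectation, and $R_T(f)\le T\sqrt{H/(2B)}$ for all $f\in\mathcal F$.*

## 3. Randomized discarding for online classification with budget

Algorithm 2 keeps buffers $S_0,S_1,\dots$, where each example in $S_j$ has weight $2^j$. A full buffer is reduced by a *halving rule*. Such a rule arranges $2b$ examples in pairs $(z_i,z_i')$ and draws signs $s_1,\dots,s_b$. It keeps $z_i$ if $s_i=1$, and $z_i'$ otherwise.

**Algorithm 2** Exponential weights with random discarding (EWRD).

1. **Input:** stepsize $\eta$; integer $b\ge1$; a halving rule.
2. **Initialize:** all buffers empty.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;predict using (3), receive $y_t$, and add $z_t$ to $S_0$;
5. &emsp;**while** some $|S_j|=2b$: halve $S_j$, move the $b$ survivors to $S_{j+1}$, and discard the rest.
6. **end for**

The buffer sizes depend only on $t$, and their sum is at most $B=2b(1+\log_2T)$.

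Let $\Delta_i(h)=\ell(h,z_i)-\ell(h,z_i')$. We say that the rule has *variance $V$* if, for every buffer, every $h\in\mathcal E$ and every $u\in\mathbb R$,

$$\mathbf E\exp\Big(u\sum_is_i\Delta_i(h)\Big)\le\exp(u^2V/2).\tag{5}$$

The next statement is the counterpart, for exponential weights, of the excess regret bound of He and Kwok (2014).

**Proposition 1.** *If the halving rule has variance $V$ and $\ln|\mathcal E|\le H$, then for a suitable $\eta$ the regret of EWRD to every $h\in\mathcal E$ is at most*

$$\sqrt{H\big(T/2+VT^2/b^2\big)}.$$

**Proof.** Halving $S_j$ changes $\hat L(h)$ by $e(h)=2^j\sum_is_i\Delta_i(h)$. By (5), $\mathbf Ee(h)=0$, so $\hat L$ stays unbiased. By Jensen's inequality and (5), the expected change in $\Psi$ is at most

$$\ln\sum_h\pi(h)\,\mathbf Ee^{-\eta e(h)}\le\eta^24^jV/2.$$

The buffer $S_j$ is halved $\lfloor T/(2^{j+1}b)\rfloor$ times, so the sum of $4^j$ over all halvings is at most $T^2/(2b^2)$. Together with (4), this bounds the regret by $H/\eta+\eta\big(T/8+VT^2/(4b^2)\big)$. Now optimize $\eta$. □

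Independent signs give $V=b$, and hence the rate of Theorem 1 with a hard budget. To obtain a smaller variance, we use two known facts.

- For $0<\alpha<1/2$, there is a polynomial $P$ of degree $O(U\ln(1/\alpha))$ with $|P|\le1$ on $[-1,1]$ and $|P(u)-\operatorname{sign}(u)|\le\alpha$ for $1/(3U)\le|u|\le1$ (see Gilyén, Su, Low, & Wiebe, 2019).
- For vectors $a_1,\dots,a_b$ of norm at most 1, the Gram–Schmidt walk produces signs such that $\mathbf E\exp\langle a,\sum_is_ia_i\rangle\le\exp(20\|a\|^2)$ for all $a$ (Bansal, Dadush, Garg, & Lovett, 2018).

Write $P(u)=\sum_jc_ju^j$ and $A=\sum_j|c_j|$. The Chebyshev coefficients of $P$ are at most 2 in absolute value, and the absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $A\le\alpha^{-C_1U}$ for an absolute constant $C_1$.

Complete (2) by setting $\psi=P$ on $|u|<1/(3U)$, so that $|\psi-P|\le\alpha$ on $[-1,1]$. Define

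$$\Phi(\mathbf x)=A^{-1/2}\bigoplus_j|c_j|^{1/2}\phi(\mathbf x)^{\otimes j},\qquad F_\theta=A^{1/2}\bigoplus_j\operatorname{sign}(c_j)|c_j|^{1/2}\theta^{\otimes j}.$$

Then $\|\Phi(\mathbf x)\|\le1$, $\|F_\theta\|\le A$, and $\langle F_\theta,\Phi(\mathbf x)\rangle=P(\langle\theta,\phi(\mathbf x)\rangle)$.

Pair the examples arbitrarily, and run the walk on

$$a_i=\frac1{\sqrt2}\Big(\frac{y_i'\Phi(\mathbf x_i')-y_i\Phi(\mathbf x_i)}2,\ \mathbf e_i\Big),$$

where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^b$. For the expert $h$ with parameter $\theta$, we have $\Delta_i(h)=\langle\sqrt2(F_\theta,\mathbf r),a_i\rangle$ for some $\mathbf r\in[-\alpha,\alpha]^b$. Thus (5) holds with $V=80(A^2+\alpha^2b)$.

Taking $\alpha=b^{-1/(2C_1U+2)}$ gives $V\le160\,b^{1-1/(C_1U+1)}$. If this $\alpha$ is at least $1/2$, independent signs already meet that bound.

A different rule applies to a class of $\pm1$-valued classifiers whose VC and dual VC dimensions are at most $d$, where $d\ge2$. Any $2b$ points have a perfect matching in which each classifier separates $O_d(b^{1-1/d})$ pairs (Matoušek, 1999, Chapter 5). We match the examples within each label in this way, which leaves at most one mixed pair. Independent signs then give $V=O_d(b^{1-1/d})$. By Sauer's lemma, the class itself can serve as $\mathcal E$, with $H=d(D+1)$.

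Substituting these variances in Proposition 1 proves the following.

**Theorem 2.** *EWRD stores at most $2b(1+\log_2T)$ examples.*

*(i) There is an absolute constant $c>0$ such that, for every kernel and every $f\in\mathcal F$,*

$$R_T(f)=O\Big(U\sqrt D\,\big(\sqrt T+T\,b^{-(1+c/U)/2}\big)\Big).$$

*(ii) For a class with VC and dual VC dimensions at most $d$, where $d\ge2$, the regret to each classifier is $O_d\big(\sqrt D\,(\sqrt T+T\,b^{-(1+1/d)/2})\big)$.*

## 4. Lower bounds for online classification with bounded memory

We first prove a general bound for learning one of many orthogonal functions from noisy labels. We then construct large-margin classifiers that correlate with such functions.

### 4.1. Learning from weakly biased labels

Let $\xi$ be a random variable with finite range. Let $\{\chi_w:w\in\mathcal W\}$ be $N$ functions with values in $\{\pm1\}$, such that $\mathbf E[\chi_w(\xi)\chi_{w'}(\xi)]=0$ for $w\ne w'$. Draw $w$ uniformly from $\mathcal W$. Then draw $z_t=(\xi_t,y_t)$ independently, with $\xi_t$ distributed as $\xi$ and

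$$\mathbf E[y_t\mid\xi_t]=\delta\chi_w(\xi_t),\qquad\delta>0.$$

**Theorem 3.** *Let $k=1+\lceil2M/\log_2N\rceil$. If $N\ge(4T)^{14}$ and $80k\delta^2\le1$, then every $M$-bit learner makes at least $(T-1)/2$ mistakes in expectation.*

The proof tracks the likelihood of $w$ given the memory. Each round adds a vector of length $O(\delta)$ to this likelihood, and fewer than $k$ rounds can matter for any one state. The triangle inequality would bound their total by $O(k\delta)$. We show that the added vectors are nearly orthogonal to one another, which gives $O(\sqrt k\,\delta)$.

**Proof.** Fix the random string, so that the learner is deterministic. Let $\mathbf P_w$ be the law of the data given $w$. Let $\mathbf P_0$ be the law in which the labels are fair coins, independent of the $\xi_t$. One example has density $1+\delta y\chi_w(\xi)$ under $\mathbf P_w$ relative to $\mathbf P_0$.

In this proof, vectors are indexed by $\mathcal W$ and multiplied coordinatewise. We use $\langle a,a'\rangle=N^{-1}\sum_wa(w)a'(w)$ and the corresponding norm. Let $\zeta_t=(y_t\chi_w(\xi_t))_w$. If $a$ depends only on $z_1,\dots,z_{t-1}$, orthogonality gives

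$$\mathbf E_0\big[\langle a,\zeta_t\rangle^2\mid z_1,\dots,z_{t-1}\big]=\|a\|^2/N.\tag{6}$$

*Step 1: a truncated likelihood.* Let $K=16T^2$ and $\lambda_1=\mathbf 1$. Define recursively

$$\bar\lambda_t(w)=\lambda_t(w)\,\mathbb 1\big[\lambda_t(w)\le K\text{ and }\|\lambda_t\|\le2\big],\qquad\lambda_{t+1}=\mathbf E_0\big[\bar\lambda_t(\mathbf 1+\delta\zeta_t)\mid v_{t+1}\big].$$

Each $\lambda_t$ is a fixed function of $v_t$, with entries in $[0,2K]$.

Say that the run *fails* at time $t$ if the indicator above vanishes at the true $w$. For every function $G$,

$$\mathbf E_w\big[G(v_t)\,\mathbb 1[\text{no failure before }t]\big]=\mathbf E_0[G(v_t)\lambda_t(w)].\tag{7}$$

This follows by induction on $t$. Excluding a failure at time $t$ replaces $\lambda_t$ by $\bar\lambda_t$. Drawing $z_t$ contributes the density $1+\delta\zeta_t(w)$. Conditioning on $v_{t+1}$ then gives $\lambda_{t+1}$.

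Average (7) over $w$. The probability that the first failure occurs at time $t$ is

$$\mathbf E_0\langle\lambda_t-\bar\lambda_t,\mathbf 1\rangle\le2K\,\mathbf P_0(\|\lambda_t\|>2)+4/K.\tag{8}$$

Here we used $\lambda\,\mathbb 1[\lambda>K]\le\lambda^2/K$.

*Step 2: unrolling the recursion.* Let $u_t=\bar\lambda_t\zeta_t$, so that $\|u_t\|\le2$. We claim that, coordinatewise,

$$\lambda_\tau\le\mathbf 1+\delta\,\mathbf E_0\Big[\sum_{t<\tau}u_t\,\Big|\,v_\tau\Big].\tag{9}$$

This holds for $\tau=1$. For the induction step, $\lambda_{\tau+1}\le\mathbf E_0[\lambda_\tau+\delta u_\tau\mid v_{\tau+1}]$. Since $z_\tau$ is independent of the past, the conditioning on $v_\tau$ in (9) may be replaced by conditioning on $(v_\tau,z_\tau)$. This pair determines $v_{\tau+1}$, so the tower property gives (9) for $\tau+1$.

Fix $\tau\le T$. For each state $v$ reachable at time $\tau$, let $g_v$ be the value of $\lambda_\tau/\|\lambda_\tau\|$ at that state, or $0$ if $\lambda_\tau=0$. These are at most $2^M$ *nonrandom* nonnegative vectors of norm at most 1. Taking the inner product of (9) with $g_{v_\tau}$ yields

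$$\|\lambda_\tau\|\le1+\delta\,\mathbf E_0[Y\mid v_\tau],\qquad Y=\sum_{t<\tau}\langle u_t,g_{v_\tau}\rangle\le2T.\tag{10}$$

*Step 3: two likely events.* Consider the following events under $\mathbf P_0$.

(a) $|\langle u_s,u_t\rangle|\le1/T$ for all $s<t<\tau$.

(b) For every $v$, fewer than $k$ rounds $t<\tau$ have $\langle u_t,g_v\rangle>1/(4T)$.

For (a), write $\langle u_s,u_t\rangle=\langle u_s\bar\lambda_t,\zeta_t\rangle$. The vector $u_s\bar\lambda_t$ is determined before round $t$ and has norm at most $2K$. By (6), Markov's inequality and a union bound over pairs, (a) is violated with probability at most

$$2K^2T^4/N\le2^{-19}T^{-6}.$$

For (b), fix $v$ and write $\langle u_t,g_v\rangle=\langle\bar\lambda_tg_v,\zeta_t\rangle$, where $\|\bar\lambda_tg_v\|\le K$. By (6), round $t$ exceeds the threshold with probability at most $16T^2K^2/N$, conditionally on any past. Hence $k$ or more rounds exceed it with probability at most

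$$(16T^3K^2/N)^k=(2^{12}T^7/N)^k\le N^{-k/2}.$$

By a union bound over $v$, (b) is violated with probability at most $2^MN^{-k/2}\le N^{-1/2}\le2^{-14}T^{-7}$.

Let $\mathcal B$ be the event that (a) or (b) is violated. Then $\mathbf P_0(\mathcal B)\le2^{-13}T^{-6}$.

*Step 4: failures are rare.* Suppose that (a) and (b) hold. Let $I$ be the set of rounds exceeding the threshold in (b) for $v=v_\tau$. Then

$$\Big\|\sum_{t\in I}u_t\Big\|^2\le4|I|+|I|^2/T\le5k.$$

The other rounds contribute at most $1/4$ to $Y$. Hence $\delta Y\le\delta\sqrt{5k}+\delta/4\le1/2$.

It follows from (10) that $\|\lambda_\tau\|\le3/2+2T\,\mathbf P_0(\mathcal B\mid v_\tau)$. Markov's inequality gives

$$\mathbf P_0(\|\lambda_\tau\|>2)\le4T\,\mathbf P_0(\mathcal B)\le2^{-11}T^{-5}.$$

So (8) is at most $1/(2T^2)$, and the probability of any failure is at most $1/(2T)$.

*Step 5: predictions.* By (7),

$$\mathbf E\big[y_t\hat y_t\,\mathbb 1[\text{no failure up to }t]\big]=\mathbf E_0\big[y_t\hat y_t\langle\bar\lambda_t,\mathbf 1\rangle\big]+\delta\,\mathbf E_0\big[y_t\hat y_t\langle\bar\lambda_t,\zeta_t\rangle\big].$$

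The first term vanishes, because under $\mathbf P_0$ the label $y_t$ is independent of $(v_t,\xi_t)$. By (6), the second is at most $2/\sqrt N\le1/(2T)$. Therefore $\mathbf E[y_t\hat y_t]\le1/T$. Summing $(1-\mathbf E[y_t\hat y_t])/2$ over $t$ completes the proof. □

From now on, let

$$r=1+\lceil14\log_2(4T)\rceil\le44\log_2T.$$

**Proposition 2.** *Suppose that $N\ge2^{r-1}$, and let the input be a function $\mathbf x(\xi)$. Suppose that for every $w$ there is a competitor $f_w$ such that $|f_w(\mathbf x(\xi))|\ge1$ always, and*

$$\mathbf E\big[\chi_w(\xi)\operatorname{sign}f_w(\mathbf x(\xi))\big]\ge a>0.$$

*Then for every $M\ge r$ and every $M$-bit learner, there are a sequence and a $w$ with*

$$R_T(f_w)\ge\frac{aT}{40}\sqrt{\frac rM}-\frac12.$$

**Proof.** Here $k\le2M/(r-1)+2\le5M/r$, so Theorem 3 applies with $\delta=\frac1{20}\sqrt{r/M}$. A learner that sees $\mathbf x(\xi_t)$ is a special case of one that sees $\xi_t$. The margin errors of $f_w$ are exactly its mistakes, and their expected number is at most $T(1-a\delta)/2$. So the regret, averaged over $w$ and the data, is at least $(a\delta T-1)/2$. □

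### 4.2. Large-margin competitors

Proposition 2 asks for a margin on *every* input. This matters because the competitor gains only $O(\delta)$ per round, and even a small fraction of inputs inside the margin would cancel that gain.

When $U\ge r$, integrality supplies the margin. For a fixed $U$ and growing $T$, ordinary integers become too large relative to their spacing. We replace them by algebraic integers, of which exponentially many can have bounded size. The construction uses two known results.

- There is an absolute constant $\rho\ge1$ such that, for every power of two $m$, some totally real number field of degree $m$ has discriminant at most $\rho^m$. Such fields come from infinite 2-class field towers (Golod & Shafarevich, 1964; Martinet, 1978).
- For a lattice in $\mathbb R^m$, the covering radius times the length of the shortest nonzero dual vector is at most $m/2$ (Banaszczyk, 1993).

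**Lemma 2.** *Let $n\ge1$, and let $m$ be a power of two. There are a random variable $\xi$ with at most $4^{mn}$ values, $2^{mn}-1$ orthogonal sign functions $\chi_w$, unit vectors $\mathbf x(\xi)\in\mathbb R^{mn^2+2}$, and linear functions $f_w$ such that*

$$\|f_w\|\le12\rho^4n^2,\qquad|f_w(\mathbf x(\xi))|\ge1,\qquad\mathbf E\big[\chi_w(\xi)\operatorname{sign}f_w(\mathbf x(\xi))\big]\ge(3\rho^2n)^{-m}.$$

**Proof.** Take a field as above, and embed it in $\mathbb R^m$ by its real embeddings $\sigma_1,\dots,\sigma_m$. The Euclidean inner product becomes the trace form $\operatorname{Tr}(\beta\beta')$. The ring of integers $\mathcal O$ is a lattice. Its dual $\mathcal O^*$ is the inverse different, a fractional ideal whose norm is the reciprocal of the discriminant. Consequently,

$$\prod_i|\sigma_i(\beta)|\ge1\ \text{ for }\beta\in\mathcal O\setminus\{0\},\qquad\prod_i|\sigma_i(\beta)|\ge\rho^{-m}\ \text{ for }\beta\in\mathcal O^*\setminus\{0\}.\tag{11}$$

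By the AM–GM inequality, nonzero vectors of $\mathcal O$ and $\mathcal O^*$ have length at least $\sqrt m$ and $\sqrt m/\rho$, respectively. So $2\mathcal O$ has covering radius at most $\rho\sqrt m$, and $2\mathcal O^*$ has covering radius at most $\sqrt m$.

Choose a set $\mathcal A$ of representatives of $\mathcal O/2\mathcal O$, each of length at most $\rho\sqrt m$. Choose a set $\mathcal A^*\ni0$ of representatives of $\mathcal O^*/2\mathcal O^*$, each of length at most $\sqrt m$. Both sets have $2^m$ elements.

*The functions $\chi_w$.* Let $\xi=\mathbf p-\mathbf p'$, where $\mathbf p$ and $\mathbf p'$ are independent and uniform on $\mathcal A^n$. For $w\in\mathcal W=(\mathcal A^*)^n\setminus\{0\}$, set

$$w\cdot\xi=\sum_{j=1}^nw_j\xi_j\in\mathcal O^*,\qquad\chi_w(\xi)=(-1)^{\operatorname{Tr}(w\cdot\xi)}.$$

The class of $\xi$ is uniform on $(\mathcal O/2\mathcal O)^n$. By duality, the $\chi_w$ are the distinct nontrivial characters of this group. They are therefore orthogonal and have mean zero.

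*The margin.* For a nonzero $n$-tuple $\beta$ of field elements, each $\sigma_i(\beta)$ is a nonzero vector in $\mathbb R^n$. Define the unit vector

$$Q(\beta)=\frac1{\sqrt m}\left(\frac{\sigma_i(\beta)\otimes\sigma_i(\beta)}{\|\sigma_i(\beta)\|^2}\right)_{i=1}^m.$$

Add one more coordinate, on which these vectors vanish, and let $Q(0)$ be the unit vector along it.

If $w\cdot\xi=0$, then $\langle Q(w),Q(\xi)\rangle=0$. Suppose that $w\cdot\xi\ne0$. The averages over $i$ of $\|\sigma_i(w)\|^2$ and $\|\sigma_i(\xi)\|^2$ are at most $n$ and $4\rho^2n$, and so are their geometric means. By AM–GM and (11),

$$\langle Q(w),Q(\xi)\rangle=\frac1m\sum_i\frac{\sigma_i(w\cdot\xi)^2}{\|\sigma_i(w)\|^2\|\sigma_i(\xi)\|^2}\ge\frac1{4\rho^4n^2}.$$

Set $\mathbf x(\xi)=(1,Q(\xi))/\sqrt2$, and let $f_w$ have weight vector $\sqrt2\,(1,-8\rho^4n^2Q(w))$. Its norm is at most $12\rho^4n^2$. Its value is $1$ if $w\cdot\xi=0$, and at most $-1$ otherwise.

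*The correlation.* We have $\chi_w(\xi)=1$ when $w\cdot\xi=0$, and $\mathbf E\chi_w(\xi)=0$. So the correlation equals $2\,\mathbf P(w\cdot\mathbf p=w\cdot\mathbf p')$.

By Cauchy–Schwarz, $w\cdot\mathbf p$ lies in the $\ell_1$ ball of radius $\rho mn$ in $\mathbb R^m$. By (11) and AM–GM, distinct points of $\mathcal O^*$ are at $\ell_1$ distance at least $m/\rho$. Comparing volumes, $w\cdot\mathbf p$ takes at most $(1+2\rho^2n)^m\le(3\rho^2n)^m$ values. Two independent copies coincide with probability at least the reciprocal of this number. □

**Theorem 4.** *Consider the linear kernel. There are absolute constants $U_0$ and $C$ such that, in each case below, some set $\mathcal X$ of $T^{O(1)}$ unit vectors has the following property. For every $M\ge r$ and every $M$-bit learner, there are a sequence of examples and an $f\in\mathcal F$ satisfying the stated bound.*

*(i) If $U\ge r$, then $\mathcal X\subset\mathbb R^r$ and*

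$$R_T(f)\ge\frac T{60\sqrt M}-\frac12.$$

*(ii) If $U\ge U_0$, then $\mathcal X$ has dimension $O(\sqrt U\log T)$ and*

$$R_T(f)\ge\frac{T^{1-\varepsilon_U}}{60\sqrt M}-\frac12,\qquad\varepsilon_U=\frac{C\ln U}{\sqrt U}.$$

**Proof.** (i) Let $\xi$ be uniform on $\{\pm1\}^r$ and $\mathbf x=\xi/\sqrt r$. Let $w$ range over the $2^{r-1}$ subsets of $\{1,\dots,r\}$ of odd size, and put $\chi_w(\xi)=\prod_{i\in w}\xi_i$. The sum $\sum_{i\in w}\xi_i$ is an odd integer, and is a linear function of $\mathbf x$ with norm at most $r$.

Let $|w|=2j+1$, and condition on $2j$ of the coordinates in $w$. The conditional correlation between $\chi_w$ and the sign of the sum is $(-1)^j$ if these coordinates sum to zero, and is $0$ otherwise. Thus $f_w=(-1)^j\sum_{i\in w}\xi_i$ has correlation $\binom{2j}j4^{-j}\ge1/\sqrt{2r}$. Apply Proposition 2.

(ii) Let $U_0=12\rho^4$. By (i), we may assume $U<r$. Take $n=\lfloor\sqrt{U/U_0}\rfloor$, and let $m$ be the least power of two with $mn\ge r$. Then $mn\le2r$. Lemma 2 gives at least $2^{r-1}$ competitors in $\mathcal F$, on at most $4^{2r}=T^{O(1)}$ inputs, with

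$$a\ge(3\rho^2n)^{-2r/n}\ge T^{-88\log_2(3\rho^2n)/n}.$$

Since $3\rho^2n\le U$ and $n\ge\frac12\sqrt{U/U_0}$, this is at least $T^{-\varepsilon_U}$ for a suitable $C$. Apply Proposition 2. □

The theorem extends to every kernel that equals $\sum_j\beta_j\langle\mathbf x,\mathbf x'\rangle^j$ on the unit sphere, with all $\beta_j\ge0$ and $\beta_1>0$. On the sphere, a linear function of Euclidean norm $U$ agrees with a function of RKHS norm at most $U/\sqrt{\beta_1}$. In particular, a Gaussian kernel of fixed width changes $U$ only by a constant factor.

A simpler construction handles classes of small combinatorial dimension.

**Theorem 5.** *For every $d\ge2$, there is a class on at most $2^{r+d}$ points whose VC, dual VC and Littlestone dimensions are at most $d$, and for which every learner with $M\ge r$ bits has regret at least $c'T^{1-14/d}/\sqrt M-1/2$ on some sequence. Here $c'>0$ is an absolute constant.*

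**Proof.** Let $q$ be the least power of two with $q^d\ge2^r$. On $\mathbb F_q^d$, let $f_w(\xi)=1$ if $w\cdot\xi=0$, and $f_w(\xi)=-1$ otherwise.

A shattered set must be linearly independent, so the VC dimension is at most $d$. By symmetry, so is the dual VC dimension. Predicting $+1$ exactly on the span of the earlier positive examples makes at most $d$ mistakes on realizable sequences, which bounds the Littlestone dimension.

For uniform $\xi$ and $w\ne0$, the characters $\chi_w(\xi)=(-1)^{\operatorname{Tr}(w\cdot\xi)}$ are orthogonal, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The correlation of $\chi_w$ with $f_w$ is $2/q\ge2^{-r/d}\ge2^{-15}T^{-14/d}$. Apply Proposition 2. □

### 4.3. Discussion

By Theorem 4(i), regret $O(T^{(1+\gamma)/2})$ requires $\Omega(T^{1-\gamma})$ bits for every $0\le\gamma<1$. These are exactly the exponents of random updating. For a fixed $U$, discarding improves them, but the possible improvement vanishes as $U$ grows. In particular, once $U$ is a large constant, no learner has both regret (1) and memory $\tilde O(\sqrt T)$. Table 1 collects the case $\gamma=0$.

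**Table 1.** Worst-case number of bits for regret $\tilde O(\sqrt T)$, with $D$ polylogarithmic in $T$. Logarithmic factors are omitted.

| Competitors | Necessary | Sufficient |
|---|---|---|
| Norm $U$, with $r\le U\le(\log T)^{O(1)}$ | $T$ | $T$ |
| Fixed norm $U\ge U_0$ | $T^{1-2C\ln U/\sqrt U}$ | $T^{1/(1+c/U)}$ |
| VC and dual VC dimensions at most $d$ | $T^{1-28/d}$ | $T^{1-1/(d+1)}$ |

Representation plays no part in these bounds. In the hard instances, an input and a competitor each take $O(\log T)$ bits to describe. With the linear kernel, gradient descent attains $O(U\sqrt T)$ regret for the hinge loss while storing one short vector. The memory is needed only to find the best classifier.

Theorem 3 also applies directly to parities on $n$ bits. For small $\delta$, predicting a parity from at most $2^{n/14-2}$ examples with label bias $\delta$ requires $\Omega(n/\delta^2)$ bits.

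## 5. Related work

Dekel et al. (2008) showed that a budget of $B$ cannot compete with norm $\sqrt{B+1}$. Their Forgetron, the randomized budget perceptron (Cesa-Bianchi & Gentile, 2006) and Ahpatron (Liao, Li, Liao, Hu, & Dang, 2024) bound mistakes in terms of the competitor's hinge loss. That is a different benchmark from (1). For convex losses, Li and Liao (2024) give lower bounds of order $1/\sqrt B$ per round for learners that store $B$ examples. Such bounds need a feature space of high dimension, since otherwise gradient descent uses little memory.

For $n$ unstructured experts, the optimal regret with $M$ bits is about $\sqrt{nT/M}$ (Srinivas, Woodruff, Xu, & Zhou, 2022; Peng & Rubinstein, 2023). There, a single round carries $n$ bits. Peng and Rubinstein ask what happens under bounded Littlestone dimension or succinctly described losses. Theorem 5 shows that nearly linear memory can be necessary even under both assumptions. Attias, Hanneke, and Ramaswami (2026) reduce the number of paths tracked in agnostic online learning to $O(t^{d})$ for VC dimension $d$, which is not sublinear.

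Truncating the likelihood and testing it against a fixed target state are ideas of Raz (2017) and Garg, Raz, and Tal (2018). With them, Garg et al. (2021) proved that noisy parities require $\Omega(n^2/\delta)$ bits or exponentially many examples, and conjectured $\Omega(n^2/\delta^2)$. Theorem 3 has the conjectured dependence on $\delta$, but not on $n$, and improves their bound when $\delta\ll1/n$. The new step is the near-orthogonality of increments from different rounds.

The correlation between majority and parity was used for hardness of agnostic learning by Kalai, Klivans, Mansour, and Servedio (2008). Lemma 2 is a number-field version of the integer inner product of Chattopadhyay, Lovett, and Vinyals (2019). Its covering radius estimate appears in Bayer Fluckiger (2006). Class field towers serve a similar purpose in number-field codes (Lenstra, 1986) and in the disproof of the unit distance conjecture (see Alon et al., 2026).

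Theorem 2 combines known tools. These are the unbiased discarding of He and Kwok (2014), halving by discrepancy (Matoušek, 1999; Dwivedi & Mackey, 2021), and the polynomial feature map of Shalev-Shwartz, Shamir, and Sridharan (2011).

## 6. Conclusion

For online classification against large-margin competitors, the trade-off of random updating is optimal among all bounded-memory learners. This holds up to logarithmic factors when $U$ is a large multiple of $\log T$, and up to a factor $T^{O(\ln U/\sqrt U)}$ when $U$ is fixed.

The exact exponent for a fixed $U$ remains open, as the saving lies between orders $1/U$ and $\ln U/\sqrt U$. The constants in Theorem 4(ii) are very large. Finally, our algorithms limit memory only, since evaluating (3) takes time exponential in $U^2D$.

## References

Alon, N., et al. (2026). Remarks on the disproof of the unit distance conjecture. Preprint.

Attias, I., Hanneke, S., & Ramaswami, A. (2026). Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.

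Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, *296*, 625–635.

Bansal, N., Dadush, D., Garg, S., & Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *Symposium on theory of computing*.

Bayer Fluckiger, E. (2006). Upper bounds for Euclidean minima of algebraic number fields. *Journal of Number Theory*, *121*, 305–323.

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. In *Conference on learning theory*.

Cesa-Bianchi, N., & Gentile, C. (2006). Tracking the best hyperplane with a simple budget perceptron. In *Conference on learning theory*.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, *51*, 2152–2162.

Chattopadhyay, A., Lovett, S., & Vinyals, M. (2019). Equality alone does not simulate randomness. In *Computational complexity conference*.

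Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2008). The Forgetron: a kernel-based perceptron on a budget. *SIAM Journal on Computing*, *37*, 1342–1372.

Dwivedi, R., & Mackey, L. (2021). Kernel thinning. arXiv:2105.05842.

Garg, S., Kothari, P. K., Liu, P., & Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. In *APPROX/RANDOM*.

Garg, S., Raz, R., & Tal, A. (2018). Extractor-based time-space lower bounds for learning. In *Symposium on theory of computing*.

Gilyén, A., Su, Y., Low, G. H., & Wiebe, N. (2019). Quantum singular value transformation and beyond. In *Symposium on theory of computing*.

Golod, E. S., & Shafarevich, I. R. (1964). On the class field tower. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, *28*, 261–272.

He, W., & Kwok, J. T. (2014). Simple randomized algorithms for online learning with kernels. *Neural Networks*, *60*, 17–24.

Kalai, A. T., Klivans, A. R., Mansour, Y., & Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, *37*, 1777–1805.

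Lenstra, H. W. (1986). Codes from algebraic number fields. In *Mathematics and computer science II*. North-Holland.

Li, J., & Liao, S. (2024). Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

Liao, Y., Li, J., Liao, S., Hu, Q., & Dang, J. (2024). Ahpatron: a new budgeted online kernel learning machine with tighter mistake bound. In *AAAI conference on artificial intelligence*.

Martinet, J. (1978). Tours de corps de classes et estimations de discriminants. *Inventiones Mathematicae*, *44*, 65–73.

Matoušek, J. (1999). *Geometric discrepancy*. Springer.

Peng, B., & Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. In *Symposium on foundations of computer science*.

Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, *40*, 1623–1646.

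Srinivas, V., Woodruff, D. P., Xu, Z., & Zhou, S. (2022). Memory bounds for the experts problem. In *Symposium on theory of computing*.
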